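# LOCC Conversion from Mixed to Pure States via Restricted Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conversion of many copies of a mixed bipartite state into copies of a pure entangled state with non-uniform Schmidt coefficients, when the entanglement must pass through a storage of limited size. For every finite-dimensional initial state with positive coherent information and positive coherent information variance, we give an LOCC protocol whose storing step does not depend on the target, and we bound its fidelity in the second-order asymptotics. If the Rains bound of the state equals its coherent information, as for all maximally correlated states, this bound is the optimal fidelity, even among PPT operations. It is described by an operator-valued version of the generalized Rayleigh-normal distribution. For pure initial states, we recover the theorem of Kumagai and Hayashi on LOCC conversion. For mixed states, the optimum depends on a further parameter that describes what the environment knows, and one-way communication can be strictly suboptimal.

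## I. Introduction

Conversion between pure entangled states by local operations and classical communication (LOCC) is understood up to the second order [2]. In [1], Kumagai and Hayashi required in addition that the entanglement pass through a storage of limited size. Let the initial and target pure states have non-uniform squared Schmidt coefficients $P$ and $Q$, with entropy $H$ and varentropy $V$. Suppose that the storage holds $H(P)n+s_2\sqrt n$ qubit pairs, and that $\frac{H(P)}{H(Q)}n+t_2\sqrt n$ target copies are requested from $n$ initial copies. Their main theorem, read for entangled states [1, Theorem 26 and Lemma 31], says that the optimal fidelity tends to
$$\sqrt{1-Z_{v,s}(\mu)},\qquad v=\frac{H(P)V(Q)}{V(P)H(Q)},\quad s=\frac{s_2}{\sqrt{V(P)}},\quad \mu=\frac{t_2H(Q)}{\sqrt{V(P)}},\tag{1}$$
where $Z_{v,s}$ is the generalized Rayleigh-normal distribution function. They posed the extension to mixed states as an open problem.

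The theory without storage has since been carried to thermodynamics [3], moderate deviations [4], resonant conversions [5] and the trace distance [6]. The entanglement results in these papers rest on majorization and concern pure states. For mixed initial states, the second-order results known to us concern distillation, where the target is maximally entangled. Fang, Wang, Tomamichel and Duan [7] proved Gaussian upper and lower bounds, which meet for some mixed states. Further achievability results appear in [8], [9].

In this paper, we extend (1) to mixed initial states with positive coherent information and variance. The direct part holds for all such states. The converse holds whenever the Rains bound equals the coherent information.

The answer is not obtained by inserting the coherent information and its variance into (1). A maximally entangled target tests one threshold of the information spectrum. A non-uniform target is a superposition of different amounts of entanglement, so it also matters whether the environment can tell these amounts apart. We record this by a probability measure $\kappa$ on $[0,1]$, and we replace the scalar constraint that defines $Z_{v,s}$ by an operator inequality on a Gaussian environment. Pure states have $\kappa=\delta_0$.

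Our protocol distills a coherent superposition of maximally entangled states of different sizes, and then rearranges it. Its random projections come from state merging [10]. Its interactive search through the spectrum is a coherent form of the spectrum slicing of Hayashi, Tyagi and Watanabe [11]. The Gaussian system is the one familiar from the quantum central limit theorem [12] and quantum local asymptotic normality [13]. The converse builds on the Rains bound [14] and on an argument of [15].

Section II introduces the new family of distributions. Section III formulates the problem and gives a non-asymptotic decoding lemma. Section IV states the main theorem, and Section V discusses resonance, one-way communication and unlimited storage. The proofs are collected in Section VI, and Section VII concludes.

## II. Quantum Rayleigh-Normal Distribution

Logarithms have base 2. We write $\Phi_{\mu,v}$ and $\phi_{\mu,v}$ for the normal distribution function and density with mean $\mu$ and variance $v$, and we omit the indices in the standard case.

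Let $\mathcal N$ be a von Neumann algebra on a separable Hilbert space, with commutant $\mathcal N'$. For a vector $\xi$, let $[\xi]$ be the functional $O\mapsto\langle\xi|O\xi\rangle$ on $\mathcal N$. For a matrix algebra, $[\xi]$ is a reduced density operator and the fidelity is $F(\omega,\tau)=\|\sqrt\omega\sqrt\tau\|_1$. In general, Uhlmann's fidelity satisfies [16]
$$F([\xi],[\eta])=\sup\{|\langle\eta|U\xi\rangle|:\ U\in\mathcal N',\ \|U\|\le1\}.\tag2$$
It is jointly concave, and it does not decrease under a channel or when an argument increases.

A *profile* is a tuple $\theta=(\theta_1,\dots,\theta_K)$ of positive normal functionals of total mass at most one. We put $\theta_{\ge k}=\sum_{j\ge k}\theta_j$. For a subprobability vector $q$, define
$$G(\theta,q):=\sup\Big\{\sum_{k}\sqrt{q_k}\,F(\omega_k,\tau)\ \Big|\ \tau\text{ a normal state},\ \omega_k\ge0,\ \omega_{\ge k}\le\theta_{\ge k}\ \text{for all }k\Big\}.\tag3$$
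The value $G$ does not decrease when the tails $\theta_{\ge k}$ increase, or when one channel is applied to all $\theta_k$. Since $\sum_kF(\omega_k,\tau)^2\le1$, we also have
$$G(\theta,q)^2\le\sum_kq_k,\qquad |G(\theta,q)-G(\theta,q')|\le\|\sqrt q-\sqrt{q'}\|_2.\tag4$$

Let $\kappa$ be a finitely supported probability measure on $[0,1]$. To each atom $r$ we attach a unit vector, a standard normal observable $\hat x_r$ and an environment algebra.

- For $0<r<1$, take a system mode $b_r$ and an environment mode in the vector $\sqrt{1-r}\sum_mr^{m/2}|m,m\rangle$. Put $\hat x_r=\sqrt{\frac{1-r}{1+r}}\,(b_r+b_r^*)$. The algebra consists of all bounded operators on the environment mode.
- For $r=0$, take a system mode in the vacuum, $\hat x_0=b_0+b_0^*$, and the trivial algebra.
- For $r=1$, take the constant function $1$ in $L^2(\mathbb R,\phi(z)dz)$, $\hat x_1=z$, and the algebra $L^\infty(\mathbb R)$.

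The *Gaussian model* of $\kappa$ consists of the tensor product $\Omega$ of the vectors, the tensor product $\mathcal N$ of the algebras, and the standard normal observable $X=\sum_r\sqrt{\kappa(r)}\,\hat x_r$. The observable $X$ commutes with $\mathcal N$, and $\Omega$ is separating for $\mathcal N$.

A *grid* $\mathbf x$ is a sequence $x_0<\dots<x_K\le s$, and we set $x_{K+1}=\infty$. For $1\le k\le K$, put
$$\theta^{\mathbf x}_k=[\,1\{x_k<X\le x_{k+1}\}\Omega\,],\qquad q^{\mathbf x}_k=\Phi_{\mu,v}(x_k)-\Phi_{\mu,v}(x_{k-1}).$$

**Definition 1.** For $v>0$ and $s\in\mathbb R$, the *quantum Rayleigh-normal distribution function* is
$$Z^\kappa_{v,s}(\mu):=1-\sup_{\mathbf x}G(\theta^{\mathbf x},q^{\mathbf x})^2.$$

Adding a grid point does not decrease $G(\theta^{\mathbf x},q^{\mathbf x})$, since we can split $\omega_k$ in the same proportion as $q_k$, or append a zero at either end. Lowering the points slightly relaxes the constraints and changes $q^{\mathbf x}$ only slightly. Hence the supremum is the limit along any nested sequence of grids whose union is dense in $(-\infty,s]$.

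For comparison, [1, Definition 1] sets $Z_{v,s}(\mu)=1-\sup_A(\int\sqrt{A'\phi_{\mu,v}})^2$, where $A$ is continuously differentiable and increasing, $\Phi\le A\le1$ and $A(s)=1$. This function is computed in [1, Theorem 5]. It determines the new family in the commutative case and bounds it in general.

**Theorem 2.** *Write $Z^{[c]}$ for $Z^\kappa$ with $\kappa=(1-c)\delta_0+c\delta_1$.*

*(i) $Z^{[0]}_{v,s}=Z_{v,s}$.*

*(ii) For $0<c<1$,*
$$Z^{[c]}_{v,s}(\mu)=\int\phi(z)\,Z_{\frac v{1-c},\frac{s-\sqrt cz}{\sqrt{1-c}}}\Big(\frac{\mu-\sqrt cz}{\sqrt{1-c}}\Big)dz,$$
*and $Z^{[1]}_{v,s}(\mu)=1-\int\phi(z)\Phi_{\mu,v}(\min\{z,s\})\,dz$.*

*(iii) For every $\kappa$,*
$$Z^{[c_-]}_{v,s}\le Z^\kappa_{v,s}\le Z^{[c_+]}_{v,s},\qquad c_-=\sum_r\frac{4r\,\kappa(r)}{(1+r)^2},\quad c_+=1-\kappa(0).$$

**Proposition 3.** *$Z^\kappa_{v,s}$ is a continuous, strictly increasing cumulative distribution function.*

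These statements are proven in Subsections VI-A and VI-B.

## III. Non-Asymptotics for LOCC Conversion via Restricted Storage

### A. Two Classes of Conversions

Alice and Bob share a state $\rho$ on a finite-dimensional system $AB$ and want a pure state $\varphi$. Let $\mathcal Q$ be the class of LOCC channels. Let $\mathcal P\supset\mathcal Q$ be the class of PPT operations, that is, channels that remain completely positive when Alice's input and output are transposed. For $i=\mathcal Q,\mathcal P$, define
$$F^i(\rho\to\varphi|N):=\sup_{\Gamma,\Gamma'\in i}\langle\varphi|\Gamma'\circ\Gamma(\rho)|\varphi\rangle^{1/2},$$
where the output of $\Gamma$ is the storage $\mathbb C^{2^N}\otimes\mathbb C^{2^N}$. The maximum conversion number is
$$L^i_n(\rho,\varphi|\nu,N):=\max\{m\mid F^i(\rho^{\otimes n}\to\varphi^{\otimes m}|N)\ge\nu\}.$$

### B. Graded States

Let $\pi_d$ be the maximally mixed state of dimension $d$. The following states will be kept in the storage.

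**Definition 4.** Let $d_1\le\dots\le d_K$, and let $\theta$ be a profile on a finite-dimensional environment $E$. Purify $\bigoplus_k\pi_{d_k}\otimes\theta_k$, giving $\bigoplus_k\mathbb C^{d_k}$ to Alice and the purifying system to Bob. The subnormalized marginal of Alice and Bob is a *graded state* with profile $\theta$.

**Lemma 5.** *Suppose that the squared Schmidt coefficients of $\varphi$ contain disjoint, possibly empty, groups of cardinality at most $d_k$ and total weight $q_k$, for $1\le k\le K$. From a graded state with profile $\theta$ and $2K$ ebits, LOCC can produce an output $\eta$ with $\langle\varphi|\eta|\varphi\rangle\ge G(\theta,q)^2$.*

The proof is given in Subsection VI-C.

## IV. Asymptotics for LOCC Conversion via Restricted Storage

### A. Parameters of the Initial State

With logarithms set to zero on kernels, the coherent information and its variance are
$$I=\operatorname{Tr}\rho(\log\rho-\log\rho_B),\qquad V=\operatorname{Tr}\rho(\log\rho-\log\rho_B-I)^2.$$
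We assume $I>0$ and $V>0$, and put $X^{AB}=(\log\rho-\log\rho_B-I)/\sqrt V$. Let $\{\psi_j\}$ be a complete orthonormal eigenbasis of $\rho$, with eigenvalues $\lambda_j\ge0$. The new parameter is the probability measure
$$\kappa_\rho:=\sum_{j,k:\ \lambda_j>0}\lambda_j\,|\langle\psi_k|X^{AB}|\psi_j\rangle|^2\ \delta_{\min(\lambda_j,\lambda_k)/\max(\lambda_j,\lambda_k)}.\tag5$$

The Rains bound [14], in the form used in [7], is
$$R(\rho)=\min\{D(\rho\|\sigma)\mid\sigma\ge0,\ \|\sigma^{T_A}\|_1\le1\}.$$
Let $\Psi$ be a purification of $\rho$ on $ABE$ with $\dim E=\operatorname{rank}\rho$.

**Lemma 6.** *We have $R(\rho)\ge I$. If equality holds and $\sigma$ is a minimizer, then $f(\sigma)\Psi=f(\rho_B)\Psi$ for every function $f$.*

The proof is given in Subsection VI-D. Every maximally correlated state $\sum_{ij}\rho_{ij}|ii\rangle\langle jj|$ satisfies $R(\rho)=I$, as one sees by taking for $\sigma$ its diagonal part. This class contains the following examples.

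- A pure state has $I=H(P)$, $V=V(P)$ and $\kappa_\rho=\delta_0$.
- Consider a mixture of pure states with Schmidt distributions $P_z$, where both parties hold the label $z$. It has $I=\mathbb E H(P_z)$, $V=\operatorname{Var}H(P_z)+\mathbb EV(P_z)$ and $\kappa_\rho=(1-c)\delta_0+c\delta_1$, where $c=\operatorname{Var}H(P_z)/V$.
- A two-qubit pure state with unequal nonzero Schmidt coefficients, partially dephased in its Schmidt basis, has an atom of $\kappa_\rho$ inside $(0,1)$. Its Gaussian environment is noncommutative.

### B. Second-Order Asymptotics

Let the target $\varphi$ have squared Schmidt coefficients $Q$ with $V(Q)>0$. For $s_2,t_2\in\mathbb R$, put
$$N_n=\lfloor In+s_2\sqrt n\rfloor,\qquad m_n=\Big\lfloor\frac{I}{H(Q)}n+t_2\sqrt n\Big\rfloor,$$
$$v=\frac{I\,V(Q)}{V\,H(Q)},\qquad s=\frac{s_2}{\sqrt V},\qquad\mu=\frac{t_2H(Q)}{\sqrt V}.$$

**Theorem 7.** *Suppose that $R(\rho)=I>0$, $V>0$ and $V(Q)>0$. Then, for $i=\mathcal Q$ and $i=\mathcal P$,*
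$$\lim_{n\to\infty}F^i(\rho^{\otimes n}\to\varphi^{\otimes m_n}|N_n)=\sqrt{1-Z^{\kappa_\rho}_{v,s}(\mu)}.\tag6$$

By Theorem 2(i), this reduces to (1) for pure $\rho$. The direct part needs no assumption on $R(\rho)$. As in [1, Lemma 27], the storing step can be carried out before the target is known.

**Lemma 8.** *Let $I>0$ and $V>0$. There are LOCC channels $\Gamma_n$ into a storage of $N_n$ qubit pairs, depending only on $\rho$ and $s_2$, with the following property. For every $\varphi$ with $V(Q)>0$ and every $t_2$, there are LOCC channels $\Gamma_n'$ such that*
$$\liminf_{n\to\infty}\langle\varphi^{\otimes m_n}|\Gamma'_n\circ\Gamma_n(\rho^{\otimes n})|\varphi^{\otimes m_n}\rangle\ge1-Z^{\kappa_\rho}_{v,s}(\mu).$$

Lemma 8 is proven in Subsection VI-F, and the converse for $\mathcal P$ in Subsection VI-G. The optimal fidelity is non-increasing in the number of target copies, so Theorem 7 and Proposition 3 give the following expansion.

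**Corollary 9.** *Under the assumptions of Theorem 7, for $0<\nu<1$ and $i=\mathcal Q,\mathcal P$,*
$$L^i_n(\rho,\varphi|\nu,N_n)=\frac I{H(Q)}n+\frac{\sqrt V}{H(Q)}\big(Z^{\kappa_\rho}_{v,s}\big)^{-1}(1-\nu^2)\sqrt n+o(\sqrt n).$$
*In particular, $(s_2,t_2)$ is achievable with asymptotic fidelity at least $\nu$ if and only if $Z^{\kappa_\rho}_{v,s}(\mu)\le1-\nu^2$.*

## V. Related Topics

### A. Loss of Resonance

For a pure initial state with $v=1$ and $\mu\le0$, the limiting squared fidelity is $\Phi_{\mu,1}(s)$ [1, Theorem 5]. It tends to one as the storage grows, which is the resonance studied in [5].

**Corollary 10.** *Under the assumptions of Theorem 7, suppose that $\kappa_\rho\ne\delta_0$. Then the limiting squared fidelity is strictly smaller than $\Phi_{\mu,v}(s)$. For fixed $\mu$ and $v$, it is bounded away from one uniformly in $s$.*

Indeed, $c_->0$ in Theorem 2(iii). By Theorem 2(ii), $1-Z^{[c_-]}_{v,s}(\mu)$ is an average over $z$ of terms that are at most $\Phi_{\mu,v}(s)$. These terms tend to zero as $z\to-\infty$, uniformly in $s$, because $Z_{v',s'}\ge Z_{v'}$ and the Rayleigh-normal function $Z_{v'}$ is a cumulative distribution function [2]. Thus the pure-state formula with $I$ and $V$ inserted is false for every such state when $v=1$ and $\mu\le0$.

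### B. One-Way Communication

For pure initial states, one-way communication is enough [17]. For mixed states this can fail at the second order.

**Proposition 11.** *Let $\rho$ be the mixture of $(|00\rangle\pm|11\rangle)/\sqrt2$ with weights $1-p$ and $p$, where $0<p<1/2$. Choose $Q$ so that $v=1$, and let $t_2=0$. The optimal squared fidelity under LOCC tends to $\Phi(s)-\Phi(s)^2/2$. If both steps use communication only from Alice to Bob, its limit superior is at most $4/\pi^2$.*

The first value exceeds $4/\pi^2$ for $s\ge0.2$ and tends to $1/2$ as $s\to\infty$. The proof is given in Subsection VI-H.

### C. Conversion without Storage

Under the assumptions of Theorem 7, the optimal fidelity without a storage constraint tends to $(1-\inf_sZ^{\kappa_\rho}_{v,s}(\mu))^{1/2}$. This extends the LOCC result of [2] to these mixed states. The direct part follows from Lemma 8. For the converse, the storage enters Subsection VI-G only through the term $\varphi_+$. We bound that term by $\|\varphi_+\|$ instead and let $s\to\infty$.

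## VI. Proofs of Theorems, Propositions and Lemmas

We use three standard facts [18].

- If $\mathcal N$ has a separating vector, every normal state is a vector state.
- A separating vector for $\mathcal N$ is cyclic for $\mathcal N'$.
- If $0\le\omega\le[\xi]$, then $\omega(O)=\langle\xi|MO\xi\rangle$ for some $M\in\mathcal N'$ with $0\le M\le1$.

We abbreviate $g(\mu)=(1-Z^\kappa_{v,s}(\mu))^{1/2}$.

### A. Proof of Theorem 2

(i) Here the $\omega_k$ are numbers, subject to $\omega_{\ge k}\le1-\Phi(x_k)$. Given an admissible $A$, take a uniform grid on $[x_0,s]$ and $\omega_k=A(x_{k+1})-A(x_k)$. These are feasible. As the mesh vanishes, $\sum_k\sqrt{q_k\omega_k}$ tends to $\int_{x_0}^s\sqrt{A'\phi_{\mu,v}}$. Then let $x_0\to-\infty$.

Conversely, given feasible $\omega_k$, let $a=\omega_k\phi_{\mu,v}/q_k$ on $(x_{k-1},x_k]$, and $a=0$ elsewhere. Then $\int_x^\infty a\le1-\Phi(x)$ and $\int\sqrt{a\phi_{\mu,v}}=\sum_k\sqrt{q_k\omega_k}$. Approximate $a$ in $L^1$ by continuous functions $0\le\tilde a\le a$. The functions $A(x)=1-\int_x^\infty\tilde a$ are admissible, which proves (i).

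(ii) Functionals are now densities with respect to $\phi(z)dz$, and the constraints hold pointwise in $z$. Optimizing over $\omega(z)$ and then over $\tau$ by the Cauchy–Schwarz inequality gives
$$G(\theta,q)^2=\int\phi(z)\,G(\theta(z),q)^2dz.$$
Given $z$, the observable $X$ is normal with mean $\sqrt cz$ and variance $1-c$. For $c<1$, rescale, use (i), and apply monotone convergence along nested grids. For $c=1$, we have $G(\theta(z),q)^2=\sum_{k:x_k<z}q_k$, which tends to $\Phi_{\mu,v}(\min\{z,s\})$.

(iii) For $0<r<1$, let $\hat x_r'$ be the normalized quadrature of the environment mode, and put $\hat x_1'=\hat x_1$. The covariance of $\hat x_r$ and $\hat x_r'$ is $2\sqrt r/(1+r)$. Put
$$Y=\sum_{r>0}\sqrt{\kappa(r)}\,\frac{2\sqrt r}{1+r}\,\hat x_r'.$$
Then $X$ and $Y$ commute and are jointly Gaussian, with $\operatorname{Var}Y=\operatorname{Cov}(X,Y)=c_-$. Restricting the profile to the algebra generated by $Y$ therefore gives the profile of the model $[c_-]$. Restriction does not decrease $G$, so the lower bound follows.

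For the upper bound we may assume $c_+>0$. Write $X=\sqrt{1-c_+}\,\hat x_0+\sqrt{c_+}\,W$. Compress $\mathcal N$ to the closed span of the vectors $f(W)\Omega$. The compressed operators commute with $W$, so they are functions of $W$. This is a normal unital completely positive map $\mathcal N\to L^\infty(\mathbb R)$. Since $\hat x_0$ is independent of $W$ and $\mathcal N$, the corresponding channel sends the profile of $[c_+]$ to that of $\kappa$. ∎

### B. Proof of Proposition 3

By (4) and the monotonicity of the Hellinger distance,
$$|g(\mu)-g(\mu')|\le\big\|\sqrt{\phi_{\mu,v}}-\sqrt{\phi_{\mu',v}}\big\|_2,$$
so $g$ is continuous. Taking $K=1$ and using (4), we get, for every $x\le s$,
$$\Phi_{\mu,v}(x)(1-\Phi(x))\le g(\mu)^2\le\Phi_{\mu,v}(s).$$
Hence $g>0$, $g(-\infty)=1$ and $g(\infty)=0$. It remains to show that $g$ is strictly decreasing. For $\kappa=\delta_1$ this follows from Theorem 2(ii), so suppose that $\kappa$ has an atom $r<1$.

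We first show that $\xi=1\{X>s\}\Omega$ is separating for $\mathcal N$. In the representation that diagonalizes $\hat x_r$, the vector $\Omega$ is a real-analytic function $x\mapsto\Omega(x)$ with values in the remaining factors. Both $\mathcal N$ and $X'=X-\sqrt{\kappa(r)}\,\hat x_r$ act on those factors. If $O\in\mathcal N$ and $O\xi=0$, then for each $t$ we have $1\{X'>t\}O\Omega(x)=0$ for almost all large $x$. By analyticity this holds for all $x$. Letting $t\to-\infty$ gives $O\Omega=0$, and so $O=0$.

Thus there is $T\in\mathcal N'$ with $\|T\xi-\Omega\|\le g(\mu)/4$. Take a grid and a feasible pair $(\omega,\tau)$ with value $g'\ge g(\mu)/2$. Joint concavity gives $g'=\sum_kF(\omega_k,q_k\tau)\le F([\Omega],\tau)$. By (2),
$$F([\xi],\tau)\ge\beta:=\frac{g(\mu)}{4\|T\|}.$$
For the mean $\mu-\epsilon$, use the grid $(x_0-\epsilon,\dots,x_K-\epsilon,s)$ and the functionals $(1-t)\omega_1,\dots,(1-t)\omega_K,\ t[\xi]$, where $0\le t\le1$. They are feasible. Their value is at least $\sqrt{1-t}\,g'+\beta\sqrt{tp}$, where $p=\Phi_{\mu,v}(s+\epsilon)-\Phi_{\mu,v}(s)>0$. Optimizing $t$ and letting $g'\to g(\mu)$ gives $g(\mu-\epsilon)^2\ge g(\mu)^2+p\beta^2$. ∎

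### C. Proof of Lemma 5

We keep the state of $ABE$ pure for each sequence of public outcomes, and we follow its marginal on $AE$.

*Reshaping.* Suppose that the marginal is $\bigoplus_i\pi_{d(i)}\otimes\omega_i$, and let $\beta_i$ be states of rank at most $d(i)$. Let $J_i$ be a partial isometry from $\mathbb C^{d(i)}$ onto the support of $\beta_i$. Alice applies the instrument with Kraus operators
$$\bigoplus_i\sqrt{d(i)}\,\beta_i^{1/2}J_iU_i,$$
whose outcome $(U_i)_i$ ranges over Haar measure, and she announces the outcome. The instrument is normalized because $d(i)\,\mathbb E\,U_i^*J_i^*\beta_iJ_iU_i=1$. For every outcome, the new marginal is $\bigoplus_i\beta_i\otimes\omega_i$.

*Moving down.* Let $k\ge2$ and $0\le\Delta\le\theta_k$. Since Bob holds the purification, he has a binary measurement that splits off the part $\pi_{d_k}\otimes\Delta$ of the marginal. He performs it coherently, writes the result into two qubits, and teleports one of them to Alice. She reshapes the flagged part into $\pi_{d_{k-1}}\otimes\Delta$, places it in block $k-1$, and teleports the flag back. At the cost of two ebits, the pair $(\theta_{k-1},\theta_k)$ has become $(\theta_{k-1}+\Delta,\theta_k-\Delta)$.

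Let $(\omega,\tau)$ be optimal in (3), and let $\theta$ denote the original profile. For $k=K,\dots,2$, move down $\Delta=\theta_{\ge k}-\omega_{\ge k}$. This is allowed, since block $k$ holds $\theta_{\ge k}-\omega_{\ge k+1}$ at that time. The final profile satisfies $\omega_k'\ge\omega_k$ for all $k$.

Alice now projects away the blocks with $q_k=0$. She reshapes each remaining block into the normalized restriction $\beta_k$ of $\varphi_A$ to the $k$th group. Then
$$F\Big(\bigoplus_k\beta_k\otimes\omega_k',\ \varphi_A\otimes\tau\Big)\ge\sum_k\sqrt{q_k}\,F(\omega_k,\tau)=G(\theta,q).$$
By Uhlmann's theorem, an isometry of Bob attains this overlap with the product of $\varphi$ and a purification of $\tau$. He discards his part of the latter. ∎

Here and below, only the first two moments of Haar unitaries are used. They can be replaced by finite weighted 2-designs, so that all instruments have finitely many outcomes.

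### D. Proof of Lemma 6

We adapt the argument of [15]. The maps $Y\mapsto(\operatorname{Tr}Y)1\pm Y^T$ are completely positive. Hence $\pm Y^{T_A}\le1\otimes Y_B$ for $Y\ge0$. Applying this to the positive and negative parts of $\sigma^{T_A}$ gives $\sigma\le1\otimes\beta$, where $\beta=\operatorname{Tr}_A|\sigma^{T_A}|$ has trace at most one. If $D(\rho\|\sigma)<\infty$, then
$$D(\rho\|\sigma)-I=D(\rho_B\|\beta)+\frac1{\ln2}\int_0^\infty\operatorname{Tr}\rho\big[(\sigma+t)^{-1}-(1\otimes\beta+t)^{-1}\big]dt.$$
The first term and the operator in brackets are nonnegative. If the left side vanishes, then $\beta=\rho_B$ and $(\sigma+t)^{-1}\Psi=(\rho_B+t)^{-1}\Psi$ for all $t>0$. Comparing residues in $t$ proves the claim. ∎

### E. Lemmas on the Gaussian Limit

**Lemma 12.** *Let $\Omega$ be a separating unit vector for $\mathcal N$. Let $\Pi_1,\dots,\Pi_K\in\mathcal N'$ be mutually orthogonal projections, and let $\theta_k=[\Pi_k\Omega]$.*

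*(a) Let $(C_{jk})$ be a positive matrix over $\mathcal N'$ such that $\sum_kC_{kk}\le1$ and $C_{ll}(1-\Pi_{\ge k})\Omega=0$ for $l\ge k$. Then*
$$\sum_{j,k}\sqrt{q_jq_k}\,\langle\Omega|C_{jk}\Omega\rangle\le G(\theta,q)^2.$$

*(b) We have $G(\theta,q)=\sup\|\sum_k\sqrt{q_k}\,U_kD_k^{1/2}\Omega\|$. The supremum is over contractions $U_k$ and positive contractions $M_k$ in $\mathcal N'$, and $D_K,\dots,D_1$ are defined recursively by*
$$B_k=\Pi_{\ge k}-\sum_{j>k}D_j\ge0,\qquad D_k=B_k^{1/2}M_kB_k^{1/2}.$$

*Proof.* (a) Let $W_k$ be the $k$th column of $C^{1/2}$, and put $\omega_k=[W_k\Omega]$. For $l\ge k$ we have $W_l\Omega=W_l\Pi_{\ge k}\Omega$. Hence $\omega_{\ge k}\le[\Pi_{\ge k}\Omega]=\theta_{\ge k}$. Let $\eta$ be a unit vector in the direction of $\sum_k\sqrt{q_k}W_k\Omega$. The norm of this sum is
$$\sum_k\sqrt{q_k}\,\langle\eta|W_k\Omega\rangle\le\sum_k\sqrt{q_k}\,F(\omega_k,[\eta])\le G(\theta,q).$$

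(b) The matrix $C_{jk}=D_j^{1/2}U_j^*U_kD_k^{1/2}$ satisfies the hypotheses of (a), so the supremum is at most $G$. Conversely, let $(\omega,[\eta])$ be feasible. Suppose that $[D_j^{1/2}\Omega]=\omega_j$ for $j>k$. Then $[B_k^{1/2}\Omega]=\theta_{\ge k}-\omega_{\ge k+1}\ge\omega_k$. Hence $M_k$ can be chosen so that $[D_k^{1/2}\Omega]=\omega_k$. Finally, (2) provides $U_k$ with $\langle\eta|U_kD_k^{1/2}\Omega\rangle$ arbitrarily close to $F(\omega_k,[\eta])$. ∎

Put $\Psi_n=\Psi^{\otimes n}$. For a one-copy Hermitian operator $H$, write $H_n=n^{-1/2}\sum_{i=1}^nH^{(i)}$. Besides $X^{AB}$, we use
$$X^{BE}=(\log\rho_E-\log\rho_B-I)/\sqrt V,$$
which satisfies $X^{BE}\Psi=X^{AB}\Psi$.

**Lemma 13.** *There are a von Neumann algebra $\mathcal N$ on a space $\mathcal K$, a separating unit vector $\Omega$, an observable $X$ commuting with $\mathcal N$, and isometries $J_n$ from the symmetric subspace of $(ABE)^{\otimes n}$ into $\mathcal K$ with $J_n\Psi_n=\Omega$, such that the following hold. We identify a permutation-invariant operator $O_n$ with $J_nO_nJ_n^*$.*

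*(a) $(\mathcal N,\Omega,X)$ is the Gaussian model of $\kappa_\rho$, tensored with an independent factor on which $X$ acts trivially. In particular, it gives the same values of $G$.*

*(b) For every interval $\Delta$, both $1\{X_n^{AB}\in\Delta\}$ and $1\{X_n^{BE}\in\Delta\}$ converge strongly to $1\{X\in\Delta\}$.*

*(c) Every weak limit point of a bounded sequence of permutation-invariant operators on $(AB)^{\otimes n}$ lies in $\mathcal N'$.*

*(d) Every contraction in $\mathcal N'$ is a strong limit of permutation-invariant contractions on $(AB)^{\otimes n}$. If it is positive, they can be chosen positive.*

*Proof.* Let $\mathcal K$ be the bosonic Fock space over $\Psi^\perp$. Let $\Omega$ be its vacuum, $\mathsf f(h)=a(h)+a^*(h)$ its fields, and $e(u)=\bigoplus_mu^{\otimes m}/\sqrt{m!}$ its exponential vectors. For $u\perp\Psi$, define
$$J_n(c\Psi+u)^{\otimes n}=\bigoplus_{m\le n}\binom nm^{1/2}c^{n-m}u^{\otimes m}.$$
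If $c_n\to1$, $c_n^n\to c$ and $\sqrt n\,u_n\to u$, then $J_n(c_n\Psi+u_n)^{\otimes n}\to c\,e(u)$, since all components and the norms converge.

Let $H$ be Hermitian with $h=H\Psi\perp\Psi$. The vector $e^{iH/\sqrt n}(\Psi+u/\sqrt n)$ has the form $c_n\Psi+u_n$, with
$$c_n=1+\frac{i\langle h|u\rangle-\|h\|^2/2}{n}+o(1/n),\qquad\sqrt n\,u_n\to u+ih.$$
Moreover, $e^{i\mathsf f(h)}e(u)=e^{i\langle h|u\rangle-\|h\|^2/2}e(u+ih)$. Exponential vectors are total, so
$$e^{iH_n}\to e^{i\mathsf f(H\Psi)}\quad\text{strongly, together with the adjoints.}\tag7$$
Put $X=\mathsf f(X^{AB}\Psi)$. By (7), the unitary groups of $X_n^{AB}$ and $X_n^{BE}$ converge to that of $X$. Since $X$ has no eigenvalues, (b) follows.

Let $\mathcal M$ and $\mathcal N$ be generated by the operators $e^{i\mathsf f(H\Psi)}$, with $H$ of mean zero acting on $AB$ and on $E$, respectively. Write $\Psi=\sum_{\lambda_j>0}\sqrt{\lambda_j}\,\psi_j\otimes|j\rangle$. We split $\Psi^\perp$ into three kinds of orthogonal summands.

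1. For $\lambda_j>\lambda_k>0$, take the span of $e_1=\psi_k\otimes|j\rangle$ and $e_2=\psi_j\otimes|k\rangle$. The fields of $\mathcal M$ and of $\mathcal N$ are, respectively, the quadratures of
$$b=\frac{\sqrt{\lambda_j}\,a(e_1)+\sqrt{\lambda_k}\,a^*(e_2)}{\sqrt{\lambda_j-\lambda_k}},\qquad b'=\frac{\sqrt{\lambda_j}\,a(e_2)+\sqrt{\lambda_k}\,a^*(e_1)}{\sqrt{\lambda_j-\lambda_k}}.$$
These are two commuting canonical modes that generate this factor. In terms of them, the vacuum is $\sqrt{1-r}\sum_mr^{m/2}|m,m\rangle$ with $r=\lambda_k/\lambda_j$.
2. For $\lambda_j>\lambda_k=0$, the vector $\psi_k\otimes|j\rangle$ gives one mode of $\mathcal M$ in the vacuum, and nothing in $\mathcal N$.
3. The rest is the complex span of the vectors $H\Psi$ with $H$ of mean zero and $[H,\rho]=0$. These vectors have real inner products, and each also arises from a Hermitian operator on $E$. On this factor, both algebras equal the maximal abelian algebra $L^\infty$ of a Gaussian measure.

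It follows that $\mathcal M=\mathcal N'$ and that $\Omega$ is separating for $\mathcal N$.

By (5), the summands with eigenvalue ratio $r$ contribute the variance $\kappa_\rho(r)$ to $X$. For fixed $r<1$, a unitary change of the system modes, together with the conjugate change of the environment modes, preserves the state. Such a change turns this contribution into a single quadrature. For $r=1$, a rotation does the same. This proves (a).

An operator on $(AB)^{\otimes n}$ commutes with $e^{iH_n}$ when $H$ acts on $E$. Passing to the limit by (7) gives (c).

For (d), let $O$ be a contraction in the $*$-algebra generated by the Weyl operators of $\mathcal M$. By (7), it is the strong-$*$ limit of a bounded sequence $O_n$ of permutation-invariant operators on $(AB)^{\otimes n}$. The contractions $O_n\max(1,O_n^*O_n)^{-1/2}$ have the same limit. Kaplansky's density theorem and a diagonal argument extend this to every contraction in $\mathcal M$, since the strong-$*$ topology is metrizable on bounded sets. If $O\ge0$, replace $O_n$ by $|O_n|$. ∎

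For a fixed grid, let $\Pi_k^{(n)}=1\{x_k<X_n^{AB}\le x_{k+1}\}$, and let $\theta_k^{(n)}$ be the marginal of $\Pi_k^{(n)}\Psi_n$ on $E^{\otimes n}$. Take nearly optimal $U_k,M_k$ in Lemma 12(b) for the limit, and approximate them by Lemma 13(d). Products and square roots preserve bounded strong convergence. Applying Lemma 12(b) to $\Psi_n$, we obtain
$$\liminf_{n\to\infty}G(\theta^{(n)},q)\ge G(\theta^{\mathbf x},q).\tag8$$

We fix some notation for the next two subsections. Put $\ell_n(x)=In+x\sqrt{Vn}$. Let $P_a^B$ and $P_b^E$ be the eigenprojections of $\rho_B^{\otimes n}$ and $\rho_E^{\otimes n}$ for the eigenvalues $2^{-a}$ and $2^{-b}$. Their ranks are at most $2^a$ and $2^b$. There are only polynomially many vectors
$$\Psi_{ab}=P_a^BP_b^E\Psi_n,$$
and $\Psi_{ab}$ belongs to the eigenvalue $(a-b-In)/\sqrt{Vn}$ of $X_n^{BE}$. Finally, by the classical central limit theorem,
$$Q^{m_n}\{y\mid-\log Q^{m_n}(y)\le\ell_n(x)+o(\sqrt n)\}\to\Phi_{\mu,v}(x).\tag9$$

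### F. Proof of Direct Part of Theorem 7 (Proof of Lemma 8)

Put $\delta=n^{1/4}$ and $d_k=2^{\lfloor\ell_n(x_k)-\delta\rfloor}$ for $0\le k\le K$. We first construct the stored state for a fixed grid.

**Lemma 14.** *There is an LOCC protocol on $\rho^{\otimes n}$ and $K$ ebits whose successful branch is within $o(1)$, in trace norm, of a graded state with profile $\theta^{(n)}$.*

*Proof.* Enlarge $A$ if necessary so that $\log\dim A>I$, and put $d_{K+1}=D=(\dim A)^n$. Let $S_k:\mathbb C^{d_{k+1}}\to\mathbb C^{d_k}$ be $\sqrt{d_{k+1}/d_k}$ times the first $d_k$ rows of a Haar unitary, independently for $1\le k\le K$. Since $\mathbb ES_k^*S_k=1$, the operators $S_k$ form an instrument. The product $T_k=S_k\cdots S_K$ is distributed as $\sqrt{D/d_k}$ times the first $d_k$ rows of a Haar unitary.

*Step 1: a decoupling estimate.* Let $Y$ be any operator on $(AE)^{\otimes n}$, not necessarily Hermitian. Its mean image is $\mathbb ET_kYT_k^*=\pi_{d_k}\otimes Y_E$. With $\mathbb F$ the swap operator, the standard computation [10] gives $\mathbb E\,T_k^{*\otimes2}\mathbb FT_k^{\otimes2}=\alpha1+\beta\mathbb F$, where
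$$\alpha=\frac{D^2/d_k-D}{D^2-1}\le\frac1{d_k},\qquad\beta=\frac{D^2-D/d_k}{D^2-1}\le1.$$
Thus $\mathbb E\|T_kYT_k^*\|_2^2\le\|Y_E\|_2^2/d_k+\|Y\|_2^2$, and so
$$\mathbb E\|T_kYT_k^*-\pi_{d_k}\otimes Y_E\|_2^2\le\|Y\|_2^2.$$

Take $Y=\operatorname{Tr}_B|\Psi_{ab}\rangle\langle\Psi_{ab'}|$. It equals $2^{-a}P_b^EP_a^{AE}P_{b'}^E$, where $P_a^{AE}$ is the eigenprojection of $\rho_{AE}^{\otimes n}$ for $2^{-a}$. Hence $\|Y\|_2^2\le2^{-a}$. The difference above has rank at most $d_k2^b$, so
$$\mathbb E\|T_kYT_k^*-\pi_{d_k}\otimes Y_E\|_1\le\sqrt{d_k2^{b-a}}.\tag{10}$$
Also, $2^{-a}\operatorname{Tr}_AP_a^{AE}\le\rho_E^{\otimes n}$. Therefore $Y_E=2^{-(b+b')/2}P_b^ECP_{b'}^E$ for a contraction $C$, and
$$\|Y_E\|_1\le2^{(b-b')/2}.\tag{11}$$

*Step 2: slicing the spectrum.* For $1\le k\le K$, let $\xi_k$ be the sum of the $\Psi_{ab}$ with
$$\ell_n(x_k)<a-b\le\ell_n(x_{k+1})-\delta.$$
Let $\xi_0$ be the sum of those with $a-b\le\ell_n(x_1)-\delta$. By Lemma 13(b),
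$$\Big\|\Psi_n-\sum_{k=0}^K\xi_k\Big\|\to0,\qquad\|\xi_k-\Pi_k^{(n)}\Psi_n\|\to0\quad(k\ge1).$$
Terms with different values of $a$ vanish under $\operatorname{Tr}_B$. If $\Psi_{ab}$ occurs in $\xi_k$ with $k\ge1$, then $d_k2^{b-a}\le2^{-\delta}$. If in addition $\Psi_{ab'}$ occurs in $\xi_{<k}=\sum_{j<k}\xi_j$, then $b'>b+\delta$. Summing (10) and (11) over polynomially many terms gives
$$\mathbb E\big\|\operatorname{Tr}_BT_k|\xi_k\rangle\langle\xi_k|T_k^*-\pi_{d_k}\otimes\theta_k^{(n)}\big\|_1\to0,\tag{12}$$
$$\mathbb E\big\|\operatorname{Tr}_BT_k|\xi_k\rangle\langle\xi_{<k}|T_k^*\big\|_1\to0.\tag{13}$$

By (2), the norm in (13) is the fidelity between Bob's marginals of $T_k\xi_k$ and $T_k\xi_{<k}$. Let $M_k$ be the Helstrom projection for these two marginals; it depends on $T_k$. The Powers–Størmer inequality [20] bounds the sum of its two errors by the fidelity. Hence
$$\mathbb E\|(1-M_k)T_k\xi_k\|^2+\mathbb E\|M_kT_k\xi_{<k}\|^2\to0.\tag{14}$$

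*Step 3: the protocol.* Initially there is one branch, which is active. For $k=K,\dots,1$, the parties do the following.

1. Alice applies $S_k$ on the active branch and the identity on all halted branches, as one Kraus operator. She announces the outcome.
2. Bob performs $\{M_k,1-M_k\}$ coherently on the active branch, writes the result into two qubits, and teleports one of them to Alice.
3. The part selected by $M_k$ halts with label $k$. The other part remains active.

The labels are held in quantum registers by both parties and are not measured. At the end, they abort on the branch that is still active.

Set $w_{K+1}=\Psi_n$, $u_k=M_kS_kw_{k+1}$ and $w_k=(1-M_k)S_kw_{k+1}$. The successful branch, as a density with respect to the Haar measures, is given by the vector $\sum_k|k\rangle_A|k\rangle_B\,u_k$.

Write $\approx$ for equality up to $o(1)$ in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. The operator $S_k$ preserves this norm on vectors that depend only on earlier outcomes. With $T_{K+1}=1$, we have $w_{K+1}\approx T_{K+1}\xi_{<K+1}$. If $w_{k+1}\approx T_{k+1}\xi_{<k+1}$, then $S_kw_{k+1}\approx T_k\xi_k+T_k\xi_{<k}$. By (14), this gives $u_k\approx T_k\xi_k$ and $w_k\approx T_k\xi_{<k}$. By induction, these relations hold for all $k$.

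Bob holds a copy of the label, so the marginal on $AE$ is block diagonal in $k$. By (12), it is within $o(1)$ of $\bigoplus_k\pi_{d_k}\otimes\theta_k^{(n)}$ in expected trace norm. By Uhlmann's theorem, an isometry of Bob, depending on the announced outcomes, brings the vector within $o(1)$ of a fixed purification of this operator. ∎

We now fit this state into the storage. The operators $\theta_k^{(n)}$ are permutation invariant. By Schur–Weyl duality,
$$E^{\otimes n}=\bigoplus_\alpha\mathcal U_\alpha\otimes\mathcal V_\alpha,\qquad\theta_k^{(n)}=\bigoplus_\alpha\theta_{k\alpha}\otimes\pi_{\dim\mathcal V_\alpha},$$
where $\sum_\alpha\dim\mathcal U_\alpha$ is polynomial in $n$. In the canonical purification, Bob's copy of $\mathcal V_\alpha$ is maximally entangled with the environment's copy, independently of $k$. He discards it. What remains is a graded state with profile $\tilde\theta_k=\bigoplus_\alpha\theta_{k\alpha}$ and local dimensions at most $Kd_K\operatorname{poly}(n)$. Since $\tilde\theta$ is the image of $\theta^{(n)}$ under a channel, $G(\tilde\theta,q)\ge G(\theta^{(n)},q)$ for every $q$.

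The channel $\Gamma_n$ is defined as follows. Since $I>0$, the parties can distill $3K$ ebits with vanishing error from $\lceil\log n\rceil$ copies of $\rho$ [19]. They apply Lemma 14 and the above compression to the remaining $n'$ copies. They store the result together with the unused $2K$ ebits, and they store a product state if they abort. Because $d_K\le2^{\ell_{n'}(s)-n'^{1/4}}$, everything fits into $N_n$ qubit pairs for large $n$.

Fix nested grids $\mathbf x^{(1)}\subset\mathbf x^{(2)}\subset\cdots$ with dense union in $(-\infty,s]$. At length $n$ we use $\mathbf x^{(j(n))}$, where $j(n)\to\infty$ so slowly that the errors still vanish and the state still fits. This choice depends only on $\rho$ and $s_2$.

Now let the target be given, and fix $\mathbf x=\mathbf x^{(j)}$. For large $n$, each point $x_k$ with $k\ge1$ labels a block of the stored state, of dimension $d_k$. Assign to this block the group
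$$\{y\mid d_{k-1}<1/Q^{m_n}(y)\le d_k\},$$
and assign the empty group to all other blocks. The group has at most $d_k$ elements, and its weight $q_k^{(n)}$ tends to $q_k^{\mathbf x}$ by (9). A feasible tuple $\omega$ for $\mathbf x$, padded with zeros, is feasible for the finer grid. Lemma 5 therefore gives a decoder with fidelity at least $G(\theta^{(n')},q^{(n)})-o(1)$, because the aborted branch only adds a positive operator to the output.

By (4) and (8), the limit inferior is at least $G(\theta^{\mathbf x},q^{\mathbf x})$. Hence the best decoder for $\Gamma_n$ has limit inferior at least this value for every $j$. Letting $j\to\infty$ completes the proof. ∎

### G. Proof of Converse Part of Theorem 7

Let $\Lambda_n=\Gamma_n'\circ\Gamma_n$ consist of PPT operations. We may precede it by a random permutation of the copies. We use three elementary facts.

- A PPT operation does not increase $\|\eta^{T_A}\|_1$.
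- A state $\eta$ on the storage has $\|\eta^{T_A}\|_1\le2^{N_n}$.
- If $\lambda$ is the largest squared Schmidt coefficient of a vector $\chi$, then $\|(|\chi\rangle\langle\chi|)^{T_A}\|_\infty=\lambda$. Hence $\langle\chi|\eta|\chi\rangle\le\lambda\|\eta^{T_A}\|_1$.

Fix $h>0$ and the grid $x_k=s-(K-k)h$. Split the Schmidt decomposition of the target as
$$\varphi^{\otimes m_n}=\varphi_-+\sum_{k=1}^K\sqrt{q_k^{(n)}}\,\varphi_k+\varphi_+.$$
The unit vector $\varphi_k$ collects the strings with
$$\ell_n(x_{k-1}+2h)<-\log Q^{m_n}(y)\le\ell_n(x_k+2h),$$
and $\varphi_\mp$ collect the strings below and above these ranges. By (9), $q^{(n)}$ tends to the positive vector $q'$ obtained from $q^{\mathbf x}$ by replacing $\mu$ with $\mu-2h$. Also, $\|\varphi_-\|^2\to\Phi_{\mu,v}(x_0+2h)$. The storage constraint gives
$$\langle\varphi_+|\Lambda_n(\rho^{\otimes n})|\varphi_+\rangle\le2^{N_n-\ell_n(s+2h)}\to0.$$

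Put $C^{(n)}_{jk}=\Lambda_n^*(|\varphi_j\rangle\langle\varphi_k|)$. This is a positive matrix of permutation-invariant operators on $(AB)^{\otimes n}$, and $\sum_kC^{(n)}_{kk}\le1$. By the triangle inequality for $\|\Lambda_n(\rho^{\otimes n})^{1/2}\,\cdot\,\|$, the fidelity $F_n$ of the protocol satisfies
$$F_n\le\Big(\sum_{j,k}\sqrt{q_j'q_k'}\,\langle\Psi_n|C_{jk}^{(n)}\Psi_n\rangle\Big)^{1/2}+\sqrt{\Phi_{\mu,v}(x_0+2h)}+o(1).\tag{15}$$

Let $\sigma$ be as in Lemma 6, and let $P_a^\sigma$ be the eigenprojection of $\sigma^{\otimes n}$ for $2^{-a}$. That lemma gives $P_a^B\Psi_n=P_a^\sigma\Psi_n$. Consequently,
$$\operatorname{Tr}_E|\Psi_{ab}\rangle\langle\Psi_{ab}|\le2^{-b}P_a^\sigma\le2^{a-b}\sigma^{\otimes n}.$$
The squared Schmidt coefficients of $\varphi_l$ are at most $2^{-\ell_n(x_l+h)}/q_l^{(n)}$. If $l\ge k$ and $a-b\le\ell_n(x_k)$, it follows that
$$\langle\Psi_{ab}|C_{ll}^{(n)}\Psi_{ab}\rangle\le2^{a-b}\langle\varphi_l|\Lambda_n(\sigma^{\otimes n})|\varphi_l\rangle\le\frac{2^{-h\sqrt{Vn}}}{q_l^{(n)}}.$$
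There are polynomially many pairs $(a,b)$, so
$$\big\|(C_{ll}^{(n)})^{1/2}\,1\{X_n^{BE}\le x_k\}\Psi_n\big\|\to0\qquad(l\ge k).\tag{16}$$

Pass to a subsequence along which $F_n$ tends to its limit superior and every $C^{(n)}_{jk}$ converges weakly on $\mathcal K$. The limit $(C_{jk})$ is positive and satisfies $\sum_kC_{kk}\le1$. By Lemma 13(c), its entries lie in $\mathcal N'$. By (16) and Lemma 13(b), $C_{ll}1\{X\le x_k\}\Omega=0$ for $l\ge k$. Lemma 12(a) and (15) now give
$$\limsup_{n\to\infty}F_n\le G(\theta^{\mathbf x},q')+\sqrt{\Phi_{\mu,v}(x_0+2h)}\le g(\mu-2h)+\sqrt{\Phi_{\mu,v}(x_0+2h)}.$$
Let $K\to\infty$ and then $h\to0$. The continuity of $g$ gives $\limsup_nF_n\le g(\mu)$. Together with Lemma 8, this proves (6). ∎

### H. Proof of Proposition 11

The state is maximally correlated and has $\rho_B=\pi_2$, so $\kappa_\rho=\delta_1$. A suitable $Q$ exists because $V(Q)/H(Q)$ takes every positive value on binary distributions. Theorems 7 and 2(ii) give the limit
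$$\int\phi(z)\Phi(\min\{z,s\})dz=\Phi(s)-\Phi(s)^2/2.$$

For a one-way protocol, we keep the notation of Subsection VI-G. Write $\rho^{\otimes n}=\sum_zp_z|\psi_z\rangle\langle\psi_z|$, where $\psi_z$ is a product of Bell states. The value of $X_n^{BE}$ is a function $X(z)$, which is asymptotically standard normal. Put $c_l(z)=\langle\psi_z|C^{(n)}_{ll}|\psi_z\rangle$.

All $\psi_z$ have the same marginal on Alice's side, and she receives no message. Hence the probability $r_l$ that her output lies in the support of $(\varphi_l)_A$ does not depend on $z$. Thus $c_l(z)\le r_l$ and $\sum_lr_l\le1$.

By positivity of $C^{(n)}$, the sum in (15) is at most $\mathbb E_z(\sum_l\sqrt{q_l'c_l(z)})^2$. By (16), $\mathbb E_z[c_l(z)1\{X(z)\le x_l\}]\to0$. The limit superior of the first term in (15) is therefore at most
$$\sup_r\Big(\mathbb E\Big(\sum_{l:x_l<X}\sqrt{q_l'r_l}\Big)^2\Big)^{1/2},$$
where $X$ is standard normal.

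Let $f=\sqrt{r_l/q_l'}$ on the interval $(\Phi(x_{l-1}+2h),\Phi(x_l+2h)]$, which has length $q_l'$, and let $f=0$ elsewhere in $[0,1]$. Then $\|f\|_2\le1$, and the inner sum is at most $\int_0^{\Phi(X)}f+\sqrt{2h}$. The variable $\Phi(X)$ is uniform on $[0,1]$, and the Volterra operator $f\mapsto\int_0^uf$ has norm $2/\pi$ on $L^2[0,1]$. Letting $K\to\infty$ and then $h\to0$ gives $\limsup_nF_n\le2/\pi$. ∎

## VII. Conclusion

We have determined the second-order asymptotics of LOCC conversion via restricted storage from mixed states to pure states with non-uniform Schmidt coefficients. The result covers every finite-dimensional initial state whose coherent information is positive, has positive variance, and equals the Rains bound. On this class, PPT operations give no advantage, and the optimal storing step is independent of the target. The pure-state formula of [1] is the case $\kappa=\delta_0$.

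Several questions remain. When $R(\rho)>I$, we have only the direct part. When $\kappa$ has an atom inside $(0,1)$, we have the blocklength-free formula of Definition 1 and the bounds of Theorem 2(iii), but no closed form. Mixed targets are not treated here, nor is an analogue with side information of the deterministic random number conversion in [1].
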